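# The Price of Beating SGD Saturation: Smoothness, Averaging and the Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, one pass of tail-averaged stochastic gradient descent (SGD) attains the minimax rate at every fixed smoothness exponent $r$. We determine how far this extends. For every source condition, we find up to constants the best worst-case risk attainable in $P$ passes, over all stable step-size schedules, minibatch schedules and real averaging weights. Averaged SGD turns out to be minimax optimal exactly for doubling source conditions. For large $r$ and $P$, the best risk exceeds the minimax risk by the asymptotically exact factor $(1-P^{-1/r})^{-\nu}$, where $\nu$ is the capacity exponent. For finite-dimensional targets, the parametric rate requires both negative weights and polynomially many passes.

## 1 Introduction

Running SGD means choosing step-sizes, minibatch sizes, a number of passes and a way of averaging the iterates. For nonparametric least squares, these choices are usually judged against the minimax rate $n^{-(2r+1)/(2r+1+\nu)}$, where $r$ measures smoothness and $\nu$ capacity [3, 4]. Uniform averaging stops benefiting from smoothness at $r=1/2$ [6], an effect called *saturation*. Multiple passes and minibatches were analyzed in [11, 16], and tail-averaging in finite dimensions in [8]. Mücke, Neu and Rosasco [14] combined these ingredients and proved that one pass of tail-averaged SGD attains the minimax rate for every $r$. Other variants were later shown to avoid saturation as well [9, 21].

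The guarantee of [14] fixes $r$ and lets the constants depend on it. Its authors observe that $r\to\infty$ corresponds to a finite-dimensional target, for which the exponent suggests the parametric rate $1/n$. It is therefore natural to ask whether SGD is optimal uniformly in the smoothness, possibly with better weights, better schedules or more passes.

In this paper we show that it is not, and we compute the loss. With nonnegative weights, the best possible SGD loses a factor of order $r^\nu$, and a factor $(\log n)^\nu$ for exponentially smooth or finite-dimensional targets. Extra passes do not help. With weights of both signs they do help, at an exactly computable rate:

$$
\frac{\text{best risk in }P\text{ passes}}{\text{minimax risk}}\;\sim\;
\begin{cases}(1-P^{-1/r})^{-\nu}&\text{for smoothness }r\to\infty,\\[2pt] (1+\log n/\log P)^{\nu}&\text{for band-limited targets.}\end{cases}
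$$

The reason is that the number of passes bounds the spectral filter of SGD in the complex plane, and a bounded analytic filter cannot have a sharp cut-off.

Section 2 sets up the problem and Section 3 explains this mechanism. Section 4 states and discusses the results, and Section 5 evaluates them numerically. The appendices contain the proofs.

## 2 Least Squares Learning with Weighted SGD

### 2.1 Least squares learning

Let $(X,Y)$ take values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a Hilbert space with orthonormal basis $e_1,e_2,\dots$. Let $\Sigma=\mathbb E[X\otimes X]$ have eigenvalues $\sigma_i$. We observe $n$ independent copies $(x_i,y_i)$. The risk of an estimator $w$ is $\mathbb E\|\Sigma^{1/2}(w-w_*)\|^2$.

Fix $\nu\in(0,1]$ and a nondecreasing function $\varphi:[0,1]\to[0,1]$.

**Assumption 1.** $\|X\|\le1$, $|Y|\le 1$ and $\mathbb E[Y|X]=\langle w_*,X\rangle$.

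**Assumption 2.** $w_*=\varphi(\Sigma)v$ with $\|v\|\le1$.

**Assumption 3.** $\mathcal N(\lambda)=\operatorname{Tr}[\Sigma(\Sigma+\lambda)^{-1}]\le\lambda^{-\nu}$ for all $\lambda>0$.

For $\varphi(\sigma)=\sigma^r$ these are the assumptions of [14], with unit constants and a linear conditional mean. The *band-limited* source $\varphi=\mathbf 1_{[\lambda,1]}$ places $w_*$ in the span of finitely many leading eigenvectors. Worst-case risks are taken over all distributions satisfying Assumptions 1–3, and $\mathcal M_n$ denotes the minimax risk.

Put $\Phi(\sigma)=\sigma\varphi(\sigma)^2$, and extend $\varphi$ and $\Phi$ as constants beyond $1$. Also put

$$D(a)=\inf_{\lambda>0}(1+\lambda/a)\lambda^{-\nu}=c_\nu a^{-\nu},\qquad c_\nu=\nu^{-\nu}(1-\nu)^{-(1-\nu)}\in[1,2].$$

Since $\min(1,\sigma/a)\le(1+\lambda/a)\,\sigma/(\sigma+\lambda)$, Assumption 3 gives

$$\sum_i\min(1,\sigma_i/a)\le D(a).\tag{1}$$

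### 2.2 Learning with stochastic gradients

A *scheme* consists of step-sizes $\gamma_t\in[0,1]$, batch sizes $b_t\ge1$ and real weights $c_0,\dots,c_T$ summing to one. Starting from $w_0=0$, it computes

$$w_t=w_{t-1}-\frac{\gamma_t}{b_t}\sum_{i\in B_t}(\langle w_{t-1},x_i\rangle-y_i)x_i,\qquad \bar w=\sum_{t=0}^Tc_tw_t .$$

As in [14], the $b_t$ indices in $B_t$ are drawn uniformly with replacement. The scheme uses at most $P\ge1$ passes if $\sum_tb_t\le Pn$. Its parameters may depend on $n,P,\varphi,\nu$, but not on the data.

Let $\mathcal S_n(P)$ be the infimum of the worst-case risk over such schemes. Let $\mathcal S_n^+(P)$ be the same infimum over schemes with nonnegative weights. The latter include the last iterate and uniform, tail, polynomial and exponential averages.

## 3 An appetizer: Averaging and Sharp Filters

Define the residual $R$, the filter $F=1-R$ and the polynomials $p_t$ by

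$$\pi_t(z)=\prod_{s\le t}(1-\gamma_sz),\qquad R=\sum_tc_t\pi_t,\qquad p_t(z)=\sum_{u\ge t}c_u\prod_{t<s\le u}(1-\gamma_sz).$$

Telescoping each difference $\pi_u(z)-\pi_u(x)$ gives

$$R(z)-R(x)=-(z-x)\sum_{t\ge1}\gamma_t\,p_t(x)\,\pi_{t-1}(z).\tag{2}$$

Taking $z=0$ shows that $G(x):=F(x)/x=\sum_t\gamma_tp_t(x)$.

Let $\hat\Sigma$ be the empirical covariance and $\zeta=\frac1n\sum_i(y_i-\langle w_*,x_i\rangle)x_i$. Let $\xi_t$ be the full empirical gradient at $w_{t-1}$ minus the minibatch gradient. Unrolling the recursion gives

$$\bar w-w_*=-R(\hat\Sigma)w_*+G(\hat\Sigma)\zeta+\sum_{t\ge1}\gamma_tp_t(\hat\Sigma)\xi_t.\tag{3}$$

Given the inputs, $\zeta$ is centered. Given the data, the $\xi_t$ are martingale differences. All cross terms therefore vanish, and the risk is the sum of a *bias*, a *label variance* and a *sampling variance*.

### 3.1 Nonnegative weights

With nonnegative weights, $R$ is nonnegative and nonincreasing on $[0,1]$. For $0<y\le2\sigma\le1$ we have $1-\gamma_t\sigma\ge e^{-2\gamma_t\sigma}\ge(1-\gamma_ty)^{2\sigma/y}$. Jensen's inequality then gives

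$$R(\sigma)\ge R(y)^{2\sigma/y}.\tag{4}$$

Fitting a large eigenvalue accurately thus forces SGD to fit the noise at much smaller ones. This is already visible on a single distribution.

**Proposition 1.** *Let $\nu<1$. There is a distribution satisfying Assumptions 1 and 3, with $w_*$ the top eigenvector of $\Sigma$, on which every scheme with nonnegative weights has risk at least $c(\log n)^\nu/n$ for all large $n$.*

*Proof.* Let $X=\kappa e_J$ with $\mathbb P(J=j)\propto j^{-1/\nu}$, where $\kappa^2\le1/2$ is small enough for Assumption 3. Let $w_*=e_1$ and $Y\in\{\pm1\}$. Both $\Sigma$ and $\hat\Sigma$ are diagonal, so by (3) the risk is at least

$$\sigma_1R(1/2)^2+\frac1n\sum_{j\ge2}\mathbb E\big[F(\hat\sigma_j)^2\,\sigma_j/\hat\sigma_j;\ \hat\sigma_j>0\big].$$

Suppose the risk is below $n^{-1/2}$. Then $R(1/2)\le Cn^{-1/4}$, and (4) gives $F(y)\ge1/2$ for $y\ge C'/\log n$. There are of order $(\log n)^\nu$ indices with $\sigma_j\ge2C'/\log n$. By Chebyshev's inequality, each has $\hat\sigma_j/\sigma_j\in[1/2,2]$ with probability at least $1/2$. ∎

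### 3.2 Signed weights

Signed weights can realize any polynomial residual with $R(0)=1$, so (4) no longer applies. The obstruction is now the sampling variance. At an eigenvalue $x$ with noisy labels, it is at least of order $K(x)^2/(Pn)$, where

$$K(x)=x\sum_t\gamma_t|p_t(x)|\ \ge\ |F(x)|.$$

On the disc $|1-z|\le1$ we have $|\pi_t(z)|\le1$, so (2) yields

$$|R(z)|\le1+K(x)\,(2+|z|/x).\tag{5}$$

A good scheme must have $K\lesssim\sqrt P$ near its cut-off. Its residual is then controlled on a whole complex disc, whatever the schedules and weights. Potential theory determines how fast such a function can fall from one to zero.

## 4 Main Results and Discussion

Define the ideal cut-off $\lambda_n=\inf\{y>0:\ n\Phi(y)\ge y^{-\nu}\}$ and

$$\Psi_\rho(\ell)=\inf_{0<a\le1}\Big\{\sup_{0<\sigma\le\rho}\Phi(\sigma)\,e^{-\ell(\sigma/a-1)_+}+\frac{a^{-\nu}}n\Big\}.$$

Here $a$ is the cut-off of a filter and $\ell$ is its steepness. The first theorem says that $P$ passes buy steepness $1+\log P$.

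**Theorem 1.** *Let $n\Phi(1/2)\ge2$, $P\ge1$ and $\ell=1+\log P$. With constants depending only on $\nu$,*

$$\Psi_{1/2}(\ell)\lesssim\mathcal S_n(P)\lesssim\Psi_1(\ell),\qquad \Psi_{1/2}(1)\lesssim\mathcal S_n^+(P)\lesssim\Psi_1(1),\qquad \mathcal M_n\asymp\frac{\lambda_n^{-\nu}}n .$$

This identifies the source conditions to which the optimality result of [14] extends.

**Corollary 1.** *Fix $P\ge1$ and $\varphi$ with $\varphi(1/2)>0$. The following are equivalent:*

1. *$\varphi$ is doubling: $\varphi(2\sigma)\le C\varphi(\sigma)$ for some $C$ and all $\sigma\le1/2$.*
2. *$\mathcal S_n(P)=O(\mathcal M_n)$.*
3. *$\inf_{P'}\mathcal S_n^+(P')=O(\mathcal M_n)$.*

**Corollary 2.** *With $\ell=1+\log P$, the following orders hold uniformly in $P\ge1$.*

| $\varphi(\sigma)$ | $\mathcal M_n$ | $\mathcal S_n^+(P)/\mathcal M_n$ | $\mathcal S_n(P)/\mathcal M_n$ |
|---|---|---|---|
| $\sigma^r$ | $n^{-\frac{2r+1}{2r+1+\nu}}$ | $(1+r)^\nu$ | $(1+r/\ell)^\nu$ |
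| $\exp(-\sigma^{-p})$, $p>0$ | $(\log n)^{\nu/p}/n$ | $(\log n)^\nu$ | $(1+\log n/\ell)^\nu$ |
| $\mathbf 1_{[\lambda,1]}$, $0<\lambda\le\frac12$ | $1/n$ | $(\log n)^\nu$ | $(1+\log n/\ell)^\nu$ |

*The first row holds for all $r\ge0$ and $n\ge11^{2r+2}$, with constants depending only on $\nu$. The others hold for large $n$, with constants depending also on $\varphi$.*

When the number of passes grows, however slowly, we can also determine the constant.

**Theorem 2.** *Let $n\to\infty$ and $P=P_n\to\infty$. In both cases below, $\mathcal M_n\sim c_\nu\lambda_n^{-\nu}/n$.*

*(a) If $\varphi(\sigma)=\sigma^r$ with $r=r_n\to\infty$ and $r=o(\log n)$, then*
$$\mathcal S_n(P)\sim\big(1-P^{-1/r}\big)^{-\nu}\,\mathcal M_n .$$

*(b) If $\varphi=\mathbf 1_{[\lambda,1]}$ with $\lambda\to0$ and $\lambda=n^{-o(1)}$, then*
$$\mathcal S_n(P)\sim\Big(1+\frac{\log n}{\log P}\Big)^{\nu}\,\mathcal M_n .$$

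The proofs are completed in Appendix D.

**Optimality of tail-averaging.** The upper bound on $\mathcal S_n^+$ is attained by one pass of tail-averaged minibatch SGD. In every row of Corollary 2, no schedule, nonnegative averaging rule or number of passes improves on the method of [14] by more than a constant. The upper bounds on $\mathcal S_n$ also use a constant step-size and a constant batch size. Only the weights change.

**The benefit of multi-passes.** Multiple passes are known to help on hard problems, where the target lies outside $\mathcal H$ [16]. Our results show that they are also needed on the easiest ones. For $\nu=1$, coming within a factor two of the minimax risk takes $2^{(1+o(1))r}$ passes in case (a) and $n^{1+o(1)}$ passes in case (b).

**Comparison to batch gradient descent.** For a fixed band-limited source, SGD needs $n^{\Omega(1)}$ passes to reach risk $O(1/n)$, whatever its batch sizes. Batch gradient descent with signed weights needs only $O(\log n)$ passes (Remark 1). Sampling the gradients is exponentially more expensive here.

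**Comparison to earlier work.** Saturation of a given filter under general source conditions is a classical subject [2, 12], and we claim no novelty for the limitations of the plain gradient descent filter. Statistical lower bounds are known for ridge regression [10] and for constant-step averaged SGD [22, 23]. Recent work studies the asymptotic risk of learning-rate schedules [5] and optimal averaging and batching for prescribed step-sizes [24]. To our knowledge, neither the characterization in Corollary 1 nor the trade-off between smoothness and passes was known.

Several of our tools are borrowed. Designing a filter through averaging weights appears in [15], and signed weights appear in Richardson extrapolation [1]. Bounding linear estimators by analytic continuation, and building them from Taylor coefficients, is in the spirit of [17]. Discretizing an extremal potential is a standard technique [19].

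**Scope.** The lower bounds do not cover momentum, step-sizes outside $[0,1]$, data-dependent weights or reshuffling. The loss in risk is at most logarithmic in $n$. What is polynomial is the computation needed to remove it.

## 5 Numerical Illustration

The table evaluates the limiting ratios of Theorem 2 for $\nu=1$. These are values of the asymptotic formulas, not simulations.

| | $P=10$ | $P=10^2$ | $P=10^3$ | $P=10^6$ |
|---|---|---|---|---|
| $r=10$ | 4.86 | 2.71 | 2.00 | 1.34 |
| $r=20$ | 9.20 | 4.86 | 3.42 | 2.00 |
| band-limited, $n=10^6$ | 7 | 4 | 3 | 2 |

## A Lower Bounds

Throughout, $E$ is the worst-case risk of a scheme using at most $P$ passes, and $\mathbb C_+=\{\operatorname{Re}z>0\}$. For standard facts on subharmonic functions, see [18].

### A.1 Test problems

Call $(d,y)$ *feasible* if $d\ge1$ is an integer, $d\le D(y)$ and $dy\le1$.

**Lemma 1.** *(i) $E\ge\Phi(\sigma)R(\sigma)^2$ for $0<\sigma\le1$.*

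*(ii) If $(d,y)$ is feasible, $N\sim\mathrm{Bin}(n,1/d)$ and $\eta=Nd/n$, then*

$$E\ge\frac dn\,\mathbb E\Big[\frac1\eta\Big(F(y\eta)^2+\big(1-\tfrac1N\big)\frac{K(y\eta)^2}P\Big);\ N\ge1\Big].$$

*(iii) If $(d,y)$ is feasible and $0<\Phi(y)<1$, then $\mathcal M_n\ge\big[\frac n{d(1-\Phi(y))}+\frac{\pi^2}{\Phi(y)}\big]^{-1}$.*

*Proof.* For (i), take the deterministic pair $X=\sqrt\sigma e_1$, $Y=\sqrt\sigma\varphi(\sigma)$.

For (ii) and (iii), let $X=\sqrt{yd}\,e_J$ with $J$ uniform on $\{1,\dots,d\}$. Then $\|X\|\le1$ and $\mathcal N(\lambda)=d/(1+\lambda/y)\le\lambda^{-\nu}$.

For (ii), let $Y$ be an independent random sign, so that $w_*=0$. Condition on the inputs, and consider a coordinate $j$ observed $N\ge1$ times. Its empirical eigenvalue is $y\eta$, and $\mathbb E\zeta_j^2=y\eta/n$. It therefore contributes $F(y\eta)^2/(\eta n)$ to the label variance.

Let $\hat v_j$ be the empirical variance of its $N$ labels, which has mean $1-1/N$. By the law of total variance, $\xi_{t,j}$ has conditional variance at least $y\eta\hat v_j/b_t$, whatever the current iterate. By Cauchy–Schwarz, the coordinate contributes at least

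$$y^2\eta\big(1-\tfrac1N\big)\sum_t\frac{\gamma_t^2p_t(y\eta)^2}{b_t}\ge\big(1-\tfrac1N\big)\frac{K(y\eta)^2}{\eta Pn}$$

to the sampling variance. Summing over $j$ proves (ii).

For (iii), let $Y\in\{\pm1\}$ have mean $\theta_J$, with $|\theta_j|\le\tau=\Phi(y)^{1/2}$. Assumption 2 holds, and the risk is the average over $j$ of the mean squared error for $\theta_j$. Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\theta/2\tau)$. The van Trees inequality [7] bounds each Bayes error below by $1/(I+I_0)$, where $I$ is the mean Fisher information of the sample and $I_0$ is that of the prior. Here $I\le n/(d(1-\tau^2))$ and $I_0=\pi^2/\tau^2$. ∎

### A.2 From the risk to a subharmonic function

**Proposition 2.** *Let $0<\varepsilon\le1/4$ and let $(d,x)$ be feasible, with $d\le\varepsilon^3n$ and $E\le(1-\varepsilon)^4d/n$. There is a subharmonic function $u$ on $\mathbb C_+$ such that:*

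*(a) $u\le\log(4\sqrt P)$ on $\mathbb C_+$;*

*(b) $\log(\varepsilon/4)\le u\le0$ on $(0,x]$;*

*(c) $u(\omega)\le\frac12\log\big[E\big/\Phi\big(\frac{(1-\varepsilon)\omega}{1+\omega}\big)\big]$ for $0<\omega\le1/\varepsilon$.*

*If the weights are nonnegative, then also $R((1-\varepsilon)x)\ge\varepsilon$.*

*Proof.* Since $\operatorname{Var}\eta\le d/n$, the event $|\eta-1|\le\varepsilon$ has probability at least $1-\varepsilon$. It implies $N\ge2$. Let $\mathbb E'$ denote expectation conditional on this event. For every $y\le x$ the pair $(d,y)$ is feasible, so Lemma 1(ii) gives

$$\mathbb E'\big[F(y\eta)^2+K(y\eta)^2/(2P)\big]\le(1+\varepsilon)(1-\varepsilon)^3\le(1-\varepsilon)^2 .$$

Put $\bar R(z)=(\mathbb E'|R(z\eta)|^2)^{1/2}$. The triangle inequality gives $\varepsilon\le\bar R\le2$ on $(0,x]$. For nonnegative weights, the last claim follows by monotonicity of $R$. The display also shows that $K(x')\le\sqrt{2P}$ for some $x'\ge(1-\varepsilon)x$.

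The function $\bar R^2$ is a finite positive combination of squared moduli of polynomials, so $\log\bar R$ is subharmonic. Define

$$u(\omega)=\log\bar R\Big(\frac\omega{1+\omega}\Big)-\log|1+\omega/x|-\log2 .$$

Claim (b) is immediate. Claim (c) follows from Lemma 1(i), because $\eta\omega/(1+\omega)\le1$ when $\omega\le1/\varepsilon$.

For $\omega\in\mathbb C_+$, the point $z=\eta\omega/(1+\omega)$ satisfies $|1-z|\le1$ and $|z|/x'\le\frac53|\omega|/x$. Moreover $|1+\omega/x|\ge\max(1,|\omega|/x)$. Applying (5) at $x'$ gives $|R(z)|\le8\sqrt P\,|1+\omega/x|$, which proves (a). ∎

### A.3 A general result

**Lemma 2.** *Let $\alpha,\delta>0$, $x\ge(1+\delta)\alpha$, $\beta\ge(1+\delta)x$ and $0<t_1<1$. Put*
$$\omega(t)=\Big(\frac{\beta^2-\alpha^2t^2}{1-t^2}\Big)^{1/2}.$$
*Let $u\le L$ be subharmonic on $\mathbb C_+$, with $u\le0$ on $(0,\alpha]$ and $u(x)\ge-M$, where $L,M\ge0$. Suppose that $u\le-Q$ on $[\beta,\omega(t_1)]$ for a continuous $Q\ge0$. Then*

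$$\int_0^{t_1}Q(\omega(t))\,dt\le L\Big(\frac\beta\alpha-t_1\Big)+\frac{3M}{\sqrt\delta}\,\frac\beta\alpha .$$

*Proof.* The map $\omega\mapsto t=((\omega^2-\beta^2)/(\omega^2-\alpha^2))^{1/2}$ sends $\mathbb C_+\setminus((0,\alpha]\cup[\beta,\infty))$ conformally onto the upper half-plane. On the boundary:

- the slit $[\beta,\infty)$ corresponds to $|t|<1$;
- the imaginary axis corresponds to $1<|t|<\beta/\alpha$;
- the slit $(0,\alpha]$ corresponds to $|t|>\beta/\alpha$.

The point $x$ goes to $is$, where $s^2=(\beta^2-x^2)/(x^2-\alpha^2)$. A subharmonic function bounded above is at most the Poisson integral of its boundary majorant. The kernel $k(t)=\frac2\pi\frac s{s^2+t^2}$ decreases on $t\ge0$, so

$$-M\le L\int_{t_1}^{\beta/\alpha}k(t)\,dt-\int_0^{t_1}Q(\omega(t))k(t)\,dt\le k(t_1)\Big[L\Big(\frac\beta\alpha-t_1\Big)-\int_0^{t_1}Q(\omega(t))\,dt\Big].$$

Finally, $1/k(t_1)\le\frac\pi2(s+1/s)$, with $s\le(2\delta)^{-1/2}\beta/\alpha$ and $1/s\le(2\delta)^{-1/2}$. ∎

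## B Bounds for Weighted SGD

All upper bounds use $\gamma_t=1/8$. Write $q=1-\sigma/8$ and $\bar c_t=\sum_{u\ge t}c_u$, so that

$$R=\sum_{t\ge0}c_tq^t,\qquad F=(1-q)\sum_{t\ge1}\bar c_tq^{t-1}.$$

Let $a,\varepsilon\in(0,1]$ and $A,H,\Lambda\ge1$. Let $m:[0,\infty)\to[0,1]$ be nonincreasing, with $m=1$ on $[0,a]$. We consider weights such that, for $0<\sigma\le1$:

- **(F1)** $|F(\sigma)|\le(1+\varepsilon)\min(1,\sigma/a)$;
- **(F2)** $|R(\sigma)|\le A\,m(\sigma)\min(1,a/\sigma)$;
- **(F3)** $\sum_{t\ge1}c_t^2\le H^2a$, $\ \sum_{t\ge1}\bar c_t^{\,2}\le H^2/a$ and $T\le\Lambda/a$.

**Proposition 3.** *Assume (F1)–(F3) and $na^{1+\nu}\ge\max(1,32\Lambda^2/P)$. With constant batch size $b=\lfloor Pn/T\rfloor$,*

$$E\le\Big((1+\varepsilon)^5+C\frac{H^2\Lambda^3}P\Big)\frac{D(a)}n+CA^2\Big(\mathcal B+\frac1n\Big),\qquad \mathcal B=\sup_{\sigma>0}\Phi\big((1+\varepsilon)^2\sigma\big)m(\sigma)^2,$$

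*where $C$ depends only on $\varepsilon$ and $\nu$.*

*Proof.* The assumptions give $b\ge1$ and $1/b\le2\Lambda/(Pna)$. By Lemma 6 below, with probability at least $1-Cn^{-5}$ the inputs satisfy

$$\Sigma\preceq(1+\varepsilon)(\hat\Sigma+\varepsilon a),\qquad\sum_i\min(1,\hat\sigma_i/a)\le(1+\varepsilon)D(a).\tag{6}$$

We first bound the three terms of (3) on this event.

*Label variance.* Given the inputs, $\mathbb E[\zeta\otimes\zeta]\preceq\hat\Sigma/n$. By (F1) and (6), this term is at most

$$\frac{1+\varepsilon}n\sum_{\hat\sigma_i>0}\Big(1+\frac{\varepsilon a}{\hat\sigma_i}\Big)F(\hat\sigma_i)^2\le(1+\varepsilon)^5\frac{D(a)}n .$$

*Sampling variance.* Still conditionally on the inputs, let $V=\max_{t\le T}\mathbb E(1+\|w_t\|)^2$. This is finite because $\|w_t\|\le t$, and $\mathbb E[\xi_t\otimes\xi_t]\preceq V\hat\Sigma/b$.

Apply (3) to the single iterate $w_t$. In that case $G$ is $g_t=\frac18\sum_{s<t}q^s$, which satisfies $g_t\le\Lambda/a$ and $\sigma g_t\le\Lambda\min(1,\sigma/a)$. Hence

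$$\mathbb E\|w_t\|^2\le1+\Big(\frac\Lambda{na}+\frac Vb\Big)\sum_i\hat\sigma_ig_t(\hat\sigma_i)\le1+\frac{4\Lambda^2}{na^{1+\nu}}\Big(1+\frac{2V}P\Big)\le1+4\Lambda^2+\frac V4 .$$

Since $V\le2+2\max_t\mathbb E\|w_t\|^2$, we obtain $V\le24\Lambda^2$.

Next, $p_t=\sum_{u\ge t}c_uq^{u-t}=\bar c_t-(1-q)\sum_{u>t}\bar c_uq^{u-t-1}$. Young's convolution inequality, applied to each expression, and (F3) give

$$\sum_t\gamma_t^2p_t(\sigma)^2\le H^2\min(a/\sigma^2,1/a).$$

The sampling variance is therefore at most

$$\frac{2VH^2}b\sum_i(\hat\sigma_i+a)\hat\sigma_i\min(a/\hat\sigma_i^2,1/a)\le\frac{8VH^2aD(a)}b\le C\frac{H^2\Lambda^3}P\frac{D(a)}n .$$

*Bias.* Let $s_j=(1+\varepsilon)^ja$, and let $\hat\Pi_j$ be the spectral projector of $\hat\Sigma$ on $[0,s_j]$. Split the spectrum at $s_0,s_1,\dots$. By (6) and (F2),

$$\|\Sigma^{1/2}R(\hat\Sigma)w_*\|^2\le4A^2\sum_{j\ge0:\ s_{j-1}<1}s_j\,m(s_{j-1})^2(1+\varepsilon)^{2-2j}\|\hat\Pi_jw_*\|^2 .$$

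Lemma 7 below gives $s_j\mathbb E\|\hat\Pi_jw_*\|^2\le4\Phi(s_{j+1})+8/(\varepsilon^2n)$. The expected bias on (6) is thus at most $CA^2(\mathcal B+1/n)$.

*The complementary event.* Use $\Sigma\preceq I$, $\operatorname{Tr}\hat\Sigma\le1$ and $V\le4\Lambda^2/a^2$. The conditional risk is at most $A^2+4/(na^2)+8H^2\Lambda^3/(Pna^4)$. Since $a\ge1/n$ and the event has probability at most $Cn^{-5}$, its contribution is absorbed in the stated bound. ∎

## C Spectral Filters

### C.1 Sharpening the tail average

**Lemma 3.** *Let $S\ge2$ and $k\ge1$ be integers, and let $a=2/S$. There are weights satisfying (F1)–(F3) with*

$$\varepsilon=1,\quad A=16,\quad\Lambda=8k,\quad H^2=8k\,81^k,\quad m(\sigma)=e^{-k(\sigma/(16a)-1)_+}.$$

*For $k=1$ they are the weights of a tail average.*

*Proof.* The tail-average residual $z=S^{-1}\sum_{t=S+1}^{2S}q^t$ satisfies $0\le z\le e^{-\sigma/(4a)}$ and $1-z\le\sigma/(2a)$. Compose it with the classical majority polynomial:

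$$R=\mathbb P\big(\mathrm{Bin}(2k-1,z)\ge k\big).$$

Markov's inequality gives $0\le F\le\min(1,2(1-z))$, which proves (F1).

A union bound gives $R\le(4z)^k$. For $\sigma\ge16a$, this is at most $e^{-k\sigma/(8a)}\le16\,m(\sigma)\,a/\sigma$. Together with $0\le R\le1$, this proves (F2).

As a polynomial in $z$, $R$ has no constant term, and its coefficients have absolute sum at most $9^k$. Each power $z^j$ with $j\ge1$ is the generating function in $q$ of a probability distribution whose point masses are at most $1/S$. Hence $\sum_tc_t^2\le81^k/S$, $|\bar c_t|\le9^k$ and $T\le4kS$, which proves (F3). ∎

### C.2 Extremal potentials

A *profile* is a Green potential

$$U(z)=\int_0^\infty\log\Big|\frac{z+s}{z-s}\Big|\,d\mu(s),\qquad z\in\mathbb C_+,$$

that is finite and nondecreasing on $(0,\infty)$ and equals $1$ on $(0,1]$. Here $\mu\ge0$ is required to have infinite mass near both $0$ and $\infty$. Apply Lemma 2 to $u=1-U$ with $x=1$ and $M=0$, and let $\alpha,t_1\to1$. This gives

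$$U(s)\le\max(1,s).\tag{7}$$

**Lemma 4.** *(a) For every $\theta>0$, some profile satisfies $U(s)\ge1+\frac2\theta\log((1-e^{-\theta})s)$ for all $s>0$.*

*(b) For every $\beta>1$, some profile satisfies $U=\beta$ on $[\beta,\infty)$.*

*Proof.* In each case we choose an analytic map $W$ from the upper half-plane into the first quadrant, with purely imaginary boundary values on some $(-\infty,\alpha^2]$. On the first quadrant, set

$$\tilde U(z)=\frac\pi2\operatorname{Im}W(0)+\operatorname{Re}\int_\alpha^zW(\omega^2)\frac{d\omega}\omega .$$

Its derivatives with respect to $\log|z|$ and $\arg z$ are $\operatorname{Re}W(z^2)\ge0$ and $-\operatorname{Im}W(z^2)\le0$. It is therefore constant on $(0,\alpha]$ and on the imaginary axis. Integrating over a small quarter circle shows that the second constant is zero.

For the choices below, $\tilde U$ is continuous up to the boundary away from $0$, and $0\le\tilde U(z)\le\tilde U(|z|)=O(1+\log_+|z|)$. Its extension to $\mathbb C_+$ by reflection is superharmonic, with Riesz measure $\pi^{-1}\operatorname{Im}W(s^2)\,ds/s$ on $(0,\infty)$. This measure has infinite mass at both ends.

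A nonnegative harmonic minorant of $\tilde U$ vanishes on the imaginary axis away from $0$, so it is a combination of $\operatorname{Re}z$ and $\operatorname{Re}(1/z)$. The growth bound forces it to be zero. By the Riesz decomposition, $\tilde U$ is a Green potential.

For (b), take $\alpha=1$ and $W(\omega)=\frac{2\beta}\pi\big(\frac{\omega-1}{\beta^2-\omega}\big)^{1/2}$. Then $W(0)=2i/\pi$, so $\tilde U=1$ on $(0,1]$. Also $\operatorname{Re}W=0$ on $(\beta^2,\infty)$ and $W(\infty)=2\beta i/\pi$. Integrating over a large quarter circle gives $\tilde U=\beta$ on $[\beta,\infty)$.

For (a), take $\alpha=1-e^{-\theta}$, $\beta=1+e^{-\theta}$ and

$$W(\omega)=\frac1\pi\arccos\frac{\alpha^2+\beta^2-2\omega}{\beta^2-\alpha^2}.$$

This maps onto the half-strip $\{0<\operatorname{Re}W<1,\ \operatorname{Im}W>0\}$, and $W(0)=\frac i\pi\log\frac{\beta+\alpha}{\beta-\alpha}=i\theta/\pi$. For $s>0$ we have $\operatorname{Re}W(s^2)=\mathbb P(Z\le s)$, where $Z=|1-e^{-\theta+i\Theta}|$ and $\Theta$ is uniform on $[0,\pi]$. The mean value property gives $\mathbb E\log Z=0$, so

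$$\tilde U(s)=\frac\theta2+\mathbb E\log_+(s/Z)\ge\frac\theta2+\log s .$$

Take $U(s)=\frac2\theta\tilde U(\alpha s)$. ∎

### C.3 From potentials to weights

**Lemma 5.** *Let $0<\delta<1$ and $L\ge L_0(\delta)$. For every profile $U$ there is an analytic function $B$ on $\mathbb C_+$, with $|B|\le1$, such that*

$$0\le B(s)\le e^{-(1-\delta)L\,U(e^{-\delta}s)}\quad(s>0),\qquad\int_{e^{-\delta}}^1B(s)\,ds\ge c_\delta e^{-L}.$$

*Proof.* In the coordinate $x=\log s$, $U$ is the convolution of $\mu$ with $g(x)=\log|\coth(x/2)|$. This kernel is positive and decreasing in $|x|$.

Let $\mu'$ be $\frac L2\mu$ convolved with the uniform distribution on $[0,\delta]$, and put $V=g*\mu'$. Then $V=L/2$ on $(-\infty,0]$, and $V(x)\ge\frac L2U(e^{x-\delta})$ everywhere. Since $V(x)\ge\frac L2g(2)\mu([x-2,x+1])$, the density of $\mu'$ on $[x-1,x+1]$ is at most $C_\delta V(x)$.

Choose points $y_j$, $j\in\mathbb Z$, dividing the line into cells of $\mu'$-mass one, and put

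$$B(z)=\prod_j\Big(\frac{z-e^{y_j}}{z+e^{y_j}}\Big)^2,\qquad\text{so that}\qquad-\log B(e^x)=2\sum_jg(x-y_j).$$

The function $\bar g(y)=\delta^{-1}\int_{-\delta}^0g(x-y)\,dx$ is bounded and unimodal. Hence

$$\sum_j\bar g(y_j)\le\int\bar g\,d\mu'+2\max\bar g\le L/2+C_\delta .$$

This gives $\sum_je^{-|y_j|}<\infty$, so the product converges. By Jensen's inequality it also gives the integral bound.

For the pointwise bound, compare each cell not containing $x$ with its endpoint nearest to $x$. This shows that $\sum_jg(x-y_j)$ is at least $V(x)$ minus the contribution of the cell containing $x$. Writing $V=V(x)\ge L/2$, that contribution is at most

$$g(1/V)+C_\delta V\int_{|y|\le1/V}g(y)\,dy\le C'_\delta\log V\le\delta V .\qquad∎$$

**Proposition 4.** *Let $0<\varepsilon\le1/10$, $L\ge L_0(\varepsilon)$ and $0<a_*\le1$, and let $U$ be a profile. There are weights satisfying (F1)–(F3) with*

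$$a=(1-2\varepsilon)a_*,\quad A=3,\quad\Lambda=CL,\quad H=Ce^{(1+\varepsilon)L},\quad m(\sigma)=e^{-(1-\varepsilon)L\,[U(e^{-\varepsilon}\sigma/a_*)-1]},$$

*where $C$ depends only on $\varepsilon$.*

*Proof.* *Step 1: a density concentrated near $1$.* Let $\chi(z)=4z/(1+z)^2$, so that $\chi(e^x)=\cosh^{-2}(x/2)$. Define $\kappa>0$ by $\chi(e^{\pm\varepsilon})=e^{-\kappa}$, and take $B$ from Lemma 5 with $\delta=\varepsilon\kappa/4$. With $j=\lceil\varepsilon L\rceil$, set

$$f=B\chi^j/Z,\qquad Z=\int_\varepsilon^\infty B\chi^j\ge c\,e^{-(1+\delta)L}.$$

The bound on $Z$ uses $\chi\ge e^{-\delta}$ on $[e^{-\delta},1]$.

For $s>0$ with $|\log s|\ge\varepsilon$, we have $\chi(s)^j\le Ce^{-4\delta L}\min(1,s^{-2})$. So for large $L$,

$$f(s)\le m(a_*s)\min(1,s^{-2}).\tag{8}$$

On $\mathbb C_+$ we have $|\chi(z)|\le\min(2,4/|z|)$. Since $\delta+\varepsilon\log2\le\varepsilon$,

$$|f(z)|\le CH_0(1+|z|)^{-2},\qquad H_0=e^{(1+\varepsilon)L}.\tag{9}$$

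*Step 2: an analytic filter.* Put $\tilde F(\sigma)=\int_\varepsilon^{\varepsilon+\sigma/a_*}f$ and $\tilde R=1-\tilde F$. For $\sigma>0$, both lie in $[0,1]$, and (8) gives

$$\tilde F(\sigma)\le\min(1,\sigma/a),\qquad\tilde R(\sigma)\le2m(\sigma)\min(1,a/\sigma).\tag{10}$$

Both functions are analytic on $\operatorname{Re}\sigma>-\varepsilon a_*$. Integrating (9) along a segment, or along a ray to infinity, shows that in this half-plane

$$|\tilde F(\sigma)|\le CH_0\min(1,|\sigma|/a_*),\qquad|\tilde R(\sigma)|\le CH_0\min(1,a_*/|\sigma|).$$

*Step 3: Taylor coefficients.* Expand $\tilde F=(1-q)\sum_{t\ge1}d_tq^{t-1}$. For $t\ge1$, the coefficient of $q^t$ in $\tilde R$ is $d_t-d_{t+1}$. Let $\rho=1+\varepsilon a_*/16$. On the circle $q=\rho e^{i\vartheta}$, $|\vartheta|\le\pi$, we have $\operatorname{Re}\sigma\ge-\varepsilon a_*/2$ and $|\sigma|\ge|\vartheta|$. Parseval's identity gives

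$$\sum_t(d_t-d_{t+1})^2\le CH_0^2a_*,\qquad\sum_td_t^2\rho^{2t}\le CH_0^2/a_* .\tag{11}$$

*Step 4: truncation.* Let $S=\lceil100L/(\varepsilon a_*)\rceil$ and $T=2S$. Define the weights through

$$\bar c_0=1,\qquad \bar c_t=d_t\min\big(1,(2-t/S)_+\big)\quad(t\ge1).$$

For $t\ge1$ we have $|c_t|\le|d_t-d_{t+1}|+|d_{t+1}|/S$, so (11) proves (F3).

Write $s=\sigma/a_*$. By Cauchy–Schwarz, (11) and $\rho^{-S}\le e^{-3L}$,

$$|F-\tilde F|\le\sigma q^S\sum_{t>S}|d_t|\le CH_0\rho^{-S}s\,e^{-2Ls}\le\varepsilon\,m(\sigma)\min(s,1/s).$$

The last step uses $m(\sigma)\ge e^{-Ls}$, which follows from (7). Combining this with (10) proves (F1) and (F2). ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 1

*Lower bounds.* Parts (i) and (ii) of Lemma 1, with $d=1$ and $y=\sigma=1/2$, give $nE\ge\max(F(1/2)^2,R(1/2)^2)\ge1/4$. Let $d=\lceil4nE\rceil\le8nE$ and $x=d^{-1/\nu}$. If $d>n/64$, then $E\ge1/512$, which suffices because $\Psi_{1/2}\le2$.

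Otherwise Proposition 2 applies with $\varepsilon=1/4$. For $\sigma\le1/2$, its part (c) gives $u\le\frac12\log(E/\Phi(\sigma))$ on $[4\sigma,4]$. We claim that

$$\Phi(\sigma)\le256E\quad(\sigma\le x/4),\qquad\Phi(\sigma)\le Ee^{C\ell\sigma/x}\quad(x/4<\sigma\le1/2).\tag{12}$$

The first bound follows from $u(x)\ge-\log16$. For the second we may assume $\Phi(\sigma)>E$. Apply Lemma 2 at the point $x/2$, with $\alpha=x/4$, $\beta=4\sigma$, $\delta=1$, $t_1=1/2$ and constant $Q=\frac12\log(\Phi(\sigma)/E)$.

Taking $a=x/(C+4)$ in the definition of $\Psi$, (12) gives $\Psi_{1/2}(\ell)\le256E+(C+4)d/n\lesssim E$.

For nonnegative weights, $R(3x/4)\ge1/4$. Monotonicity and (4) then give $R(\sigma)\ge4^{-\max(1,\,8\sigma/(3x))}$ for $\sigma\le1/2$. By Lemma 1(i), (12) holds with $\ell=1$, for every $P$.

*Upper bounds.* Let $a_0=C_0n^{-1/(1+\nu)}$ with $C_0$ a large constant. If $a_0>1$, then $n$ is bounded and the zero estimator suffices. Otherwise, the objective defining $\Psi_1$ is at most $2a_0$ at $a_0$, and at least $ca_0$ to the left of $a_0$. It is therefore enough to compare with its value at an arbitrary $a_1\in[a_0,1]$.

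Use Lemma 3 with $S=\lceil384/a_1\rceil$ and $k=\lceil\ell/6\rceil$. Then $a\asymp a_1$ and $H^2\Lambda^3\le CP$, and Proposition 3 applies when $C_0$ is large. Since $64a\le a_1/3$ and $2k\ge\ell/3$,

$$\mathcal B\le\sup_{\sigma\le1}\Phi(\sigma)e^{-\ell(\sigma/a_1-1)_+}.$$

This proves $\mathcal S_n(P)\lesssim\Psi_1(\ell)$. For $P=1$ we have $k=1$, which gives the bound on $\mathcal S_n^+$.

*Minimax risk.* For the lower bound, use Lemma 1(iii) with $y=\min(2\lambda_n,1/2)$ and $d=\lfloor y^{-\nu}\rfloor$. For the upper bound, use $\mathcal M_n\le\mathcal S_n(P)$, take $a=\lambda_n/4$ in $\Psi_1$, and let $P\to\infty$. ∎

**Remark 1.** With exact empirical gradients, Proposition 3 holds without the sampling term and without the condition involving $P$. For a fixed band-limited source, Lemma 3 with $S=\lceil384/\lambda\rceil$ and $k=\lceil\log n\rceil$ then gives risk $O(1/n)$ in $O(\log n)$ iterations.

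### D.2 Proofs of the corollaries

*Corollary 1.* If $\varphi$ is doubling, then $\Phi(\sigma)\le C(\sigma/a)^C\Phi(a)$ for $\sigma\ge a$. Taking $a=\lambda_n/2$ gives $\Psi_1(1)=O(\lambda_n^{-\nu}/n)$, which proves statements 2 and 3.

Conversely, either statement gives $\Psi_{1/2}(\ell)=O(\lambda_n^{-\nu}/n)$ for a fixed $\ell$. A nearly optimal $a$ must then be at least $c\lambda_n$. So for large $n$,

$$\Phi(\sigma)\le C\,n^{-1}\lambda_n^{-\nu}e^{C\sigma/\lambda_n}\qquad(\sigma\le1/2).$$

Taking $\sigma=1/2$ shows that $\lambda_n\to0$, and hence $\varphi>0$ on $(0,1]$. For small $y$, let $n$ be the largest integer with $n\Phi(y)<y^{-\nu}$. Then $\lambda_n\ge y$ and $\lambda_n^{-\nu}/n\le2\Phi(y)$, so the display gives $\Phi(2y)\le C'\Phi(y)$. For $y$ bounded away from zero, this inequality is automatic. ∎

*Corollary 2.* The column for $\mathcal S_n^+$ is the case $\ell=1$ of the following computations.

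For the first row, let $s=2r+1$ and $\kappa=1+s/\ell$. Then $\lambda_n^s=\lambda_n^{-\nu}/n$ and $\lambda_n\le1/11$. The supremum in $\Psi_1$ is at most $(\kappa a)^s$, so $a=\lambda_n/\kappa$ gives the upper bound.

For the lower bound, the term $a^{-\nu}/n$ suffices when $a\le2e\lambda_n/\kappa$. For larger $a$, the point $\sigma=2e\lambda_n\le1/2$ contributes at least $(2\lambda_n)^s\ge\kappa^\nu\lambda_n^s$.

In the other two rows, $\lambda_n\sim(\frac12\log n)^{-1/p}$ and $\lambda_n=\lambda$, respectively. In both, the point $\sigma_0=\min(2\lambda_n,1/2)$ satisfies $\Phi(\sigma_0)\ge n^{-1+c}$ for some $c\in(0,1)$. Let $\kappa=1+\log n/\ell$. The choice $a=\lambda_n/(2\kappa)$ gives the upper bound.

For the lower bound, the term $a^{-\nu}/n$ suffices when $a\le4\lambda_n/(c\kappa)$. For larger $a$, the point $\sigma_0$ contributes at least $n^{-1+c/2}$. ∎

### D.3 Proof of Theorem 2

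In case (a), $\lambda_n=n^{-1/(2r+1+\nu)}$, and we put $a_n=(1-P^{-1/r})\lambda_n$. In case (b), $\lambda_n=\lambda$ for large $n$, and we put $a_n=\lambda_n/(1+\log n/\log P)$. In both cases $\lambda_n\to0$ and $a_n=n^{-o(1)}$. We must show that $\mathcal M_n\sim D(\lambda_n)/n$ and $\mathcal S_n(P)\sim D(a_n)/n$.

*Upper bounds.* Fix a small $\varepsilon$ and use Proposition 4 with $L=\frac{1-\varepsilon}2\log P$. Then $H^2\Lambda^3/P\le CP^{-\varepsilon^2}\log^3P\to0$.

In case (a), take the profile of Lemma 4(a) with

$$\theta=\frac{4(1-\varepsilon)L}{2r+1},\qquad a_*=e^{-4\varepsilon}(1-e^{-\theta})\lambda_n .$$

Then $m(\sigma)^2\le(e^{3\varepsilon}\sigma/\lambda_n)^{-(2r+1)}$, so $\mathcal B\le e^{-\varepsilon(2r+1)}\lambda_n^{-\nu}/n$.

In case (b), take the profile of Lemma 4(b) with

$$\beta=1+\frac{\log n}{2(1-\varepsilon)L},\qquad a_*=e^{-3\varepsilon}\lambda_n/\beta .$$

Then $\mathcal B\le1/n$.

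In both cases $(1-C\varepsilon)a_n\le a\le\lambda_n$ for large $n$, with $C$ absolute. In case (a) this uses $1-e^{-ct}\ge c(1-e^{-t})$ for $0\le c\le1$. Proposition 3 applies and gives $E\le((1+\varepsilon)^5+o(1))D(a)/n$. Letting $\varepsilon\to0$ proves the upper bound on $\mathcal S_n(P)$. The choice $P=e^n$ proves the one on $\mathcal M_n$.

*Minimax lower bound.* Use Lemma 1(iii) with $y=(1+\varepsilon)\lambda_n$ and $d=\lfloor D(y)\rfloor$. This pair is feasible for large $n$, since $dy\le c_\nu y^{1-\nu}$ and $c_1=1$. We have $\Phi(y)\to0$ and $n\Phi(y)/d\to\infty$. Letting $\varepsilon\to0$ gives $\mathcal M_n\ge(1-o(1))D(\lambda_n)/n$.

*Lower bound for SGD.* Suppose that, along a subsequence, some schemes have $\limsup nE/D(a_n)<1$. Since $E\ge\mathcal M_n$, we also have $\limsup a_n/\lambda_n<1$. We can therefore fix $\delta>0$ such that, with $\alpha=(1+\delta)a_n$ and $x=(1+\delta)\alpha$, eventually

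$$(1+\delta)x\le\lambda_n,\qquad E\le(1-\delta)D(x)/n .$$

Fix $\varepsilon$ so small that $(1-\varepsilon)^4>1-\delta$ and that $\lambda'=(1+4\varepsilon)\lambda_n$ satisfies

$$\alpha/\lambda'\ge(1+\delta/2)\,a_n/\lambda_n .\tag{13}$$

Proposition 2 applies with $d=\lfloor D(x)\rfloor$. For $\omega\le\varepsilon$, it gives

$$u(\omega)\le\tfrac12\log\big[E/\Phi(\omega/(1+3\varepsilon))\big].$$

For $\beta\in[\lambda',2\lambda']$, put $t_1=(1-\beta^2/\varepsilon^2)^{1/2}$. Then $\omega(t_1)\le\varepsilon$ and $t_1\to1$. Since $\beta/\alpha\ge1+\delta$ and $P\to\infty$, Lemma 2 yields

$$\int_0^{t_1}Q(\omega(t))\,dt\le\Big(\frac12+o(1)\Big)\Big(\frac\beta\alpha-1\Big)\log P\tag{14}$$

whenever $u\le-Q\le0$ on $[\beta,\varepsilon]$ with $Q$ continuous.

In case (b), $E\le n^{-1+o(1)}$, so we may take $\beta=\lambda'$ and $Q=(\frac12-o(1))\log n$. By (13), $(\beta/\alpha-1)\log P\le\log n/(1+\delta/2)$. This contradicts (14).

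In case (a), $E\le Cr\lambda_n^{2r+1}$, so $E^{1/(2r+1)}\le(1+o(1))\lambda_n$. We may therefore take $Q(\omega)=r\log(\omega/\lambda')$. Define $\theta$ by $\alpha=(1-e^{-\theta})\lambda'$, and let $\beta=(1+e^{-\theta})\lambda'$. From $\int_0^1\log(\beta^2-\alpha^2t^2)\,dt=\alpha^{-1}\int_{\beta-\alpha}^{\beta+\alpha}\log v\,dv$ we obtain

$$\int_0^1\log\frac{\omega(t)}{\lambda'}\,dt=\frac\theta{e^\theta-1}=\frac\theta2\Big(\frac\beta\alpha-1\Big).$$

Since $\alpha\le\lambda'/(1+\delta)$, $\theta$ is bounded above, so this integral is bounded away from zero. Its part over $[t_1,1]$ tends to zero, because $1\le\omega(t)/\lambda'\le2(1-t^2)^{-1/2}$. Thus (14) gives $r\theta\le(1+o(1))\log P$.

On the other hand, (13) gives

$$1-e^{-\theta}\ge(1+\delta/2)(1-P^{-1/r})\ge1-P^{-(1+\delta/2)/r}.$$

Hence $r\theta\ge(1+\delta/2)\log P$, a contradiction. ∎

## E Auxiliary Technical Lemmata

We use the intrinsic-dimension Bernstein inequality [20, Theorem 7.7.1], which passes to Hilbert spaces by finite-dimensional compression as in [13]. Let $Z_i\preceq BI$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\sum_i\mathbb EZ_i^2\preceq V$, and let $v=\|V\|$. For $t\ge\sqrt v+B/3$,

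$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)>t\Big)\le\frac{4\operatorname{Tr}V}v\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$

**Lemma 6.** *If $a,\varepsilon\in(0,1]$ and $na^{1+\nu}\ge1$, then (6) fails with probability at most $C(\varepsilon,\nu)n^{-5}$.*

*Proof.* Note that $na\ge n^{\nu/(1+\nu)}$. We may assume that $n$ is large. Let $\lambda=\varepsilon a$ and

$$Z_i=n^{-1}(\Sigma+\lambda)^{-1/2}(\Sigma-x_i\otimes x_i)(\Sigma+\lambda)^{-1/2}.$$

Take $B=1/n$, and let $V$ be $(n\lambda)^{-1}\Sigma(\Sigma+\lambda)^{-1}$ with its top eigenvalue raised to $1/(n\lambda)$. With $t=\varepsilon/2$, the first inequality in (6) fails with probability at most $8\lambda^{-1}e^{-c\varepsilon^2n\lambda}$.

For the second, let $\Pi$ be the spectral projector of $\Sigma$ on $[a,1]$. Expanding in an eigenbasis of $\hat\Sigma$ gives

$$\sum_i\min(1,\hat\sigma_i/a)\le\operatorname{Tr}\Pi+\frac1{na}\sum_{i=1}^n\|(I-\Pi)x_i\|^2 .$$

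By (1), the right side has mean at most $D(a)$. By the scalar Bernstein inequality, it exceeds $(1+\varepsilon)D(a)$ with probability at most $e^{-\varepsilon^2na/3}$. ∎

**Lemma 7.** *Let $\hat\Pi$ be the spectral projector of $\hat\Sigma$ on $[0,s]$, where $s>0$, and let $0<\varepsilon\le1$. Then*

$$\mathbb E\|\hat\Pi w_*\|^2\le2\varphi((1+\varepsilon)s)^2+\frac8{\varepsilon^2ns}.$$

*Proof.* Put $y=(1+\varepsilon)s$, and let $w'$ be the component of $w_*$ on the eigenvalues of $\Sigma$ above $y$. Then $\|w_*-w'\|\le\varphi(y)$ and $\|w'\|\le1$. Telescoping, as in the usual proof of the Davis–Kahan theorem, gives

$$\hat\Pi w'=\sum_{k\ge0}\hat\Pi\hat\Sigma^k(\Sigma-\hat\Sigma)\Sigma^{-k-1}w' .$$

For any fixed vector $e$ we have $\mathbb E\|(\Sigma-\hat\Sigma)e\|^2\le\|\Sigma^{1/2}e\|^2/n$. Minkowski's inequality therefore yields

$$\big(\mathbb E\|\hat\Pi w'\|^2\big)^{1/2}\le\frac1{\sqrt{ny}}\sum_{k\ge0}\Big(\frac sy\Big)^k\le\frac2{\varepsilon\sqrt{ns}} .\qquad∎$$
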